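# The observed past and the consistency of minimum description length segmentation for long memory time series

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimum description length (MDL) criterion of Davis and Yau treats the observations before a segment as the past of that segment, although the pieces of their model are independent. We determine exactly when this is harmless for Gaussian FARIMA pieces with memory parameters in $[0,1/2)$. If means are fitted, the segmentation is consistent if and only if no long memory piece is preceded, anywhere in the record, by a piece with another mean or with longer memory. If the mean is known, it is consistent if and only if every such fall in the memory parameter is smaller than $1/4$. When consistency fails, a whole piece is filled with spurious breaks. We also find the power of the sample size by which the penalty must be inflated to remove them. Finally, restarting the filter in each candidate segment restores consistency for every configuration, with the original logarithmic penalty.

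**AMS 2000 subject classifications:** Primary 62M10; secondary 62F12.

**Keywords and phrases:** FARIMA, initial values, level shifts, long memory, minimum description length, multiple change points.

## 1. Introduction

Davis, Lee and Rodriguez-Yam [6, 7] segment a time series by minimizing a description length, and Davis and Yau [8] proved that this recovers the number and locations of the breaks. The pieces in [8] are independent stationary series. The likelihood of a piece involves its unobserved past, which is replaced by the *observed past*, that is, by the data from the earlier pieces. The resulting error is assumed to be small, and this is verified for ARMA and GARCH models, which forget at a geometric rate.

This raises a question. What does a piece inherit through the observed past when it forgets slowly, and can the answer depend on the direction in which the record is read?

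Several procedures exist for breaks under long memory. Lavielle and Moulines [13] count level shifts by least squares, with a penalty that must exceed a power of $n$ determined by the memory. Lavielle and Ludeña [12] treat changes of spectrum by a penalized Whittle contrast, and Bardet and Guenaizi [1] treat changes of memory semiparametrically. Song and Bondon [15] propose an MDL criterion for piecewise FARIMA series and study it by simulation. Bardet, Kengne and Wintenberger [2] allow polynomially decaying filters, but their data follow a recursion that runs through the breaks, so the observed past is the correct one. For a single fractional series, truncated filters and initial values are studied in [10, 11, 14]. None of these addresses the question above.

We answer it with one number $\delta$, the largest fall in memory from any piece to a later long memory piece. Here a difference of means counts as memory $1/2$. If the MDL penalty is multiplied by $n^\beta$, spurious breaks appear exactly when
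$$2\delta>\beta\quad\text{(means fitted)},\qquad\qquad 4\delta-1\ge\beta\quad\text{(mean known)}.$$
Thus ordinary MDL can be consistent for a record and inconsistent for its time reversal. A pure level shift in long memory noise is handled correctly for no $\beta$. We then show that MDL is always consistent if the observed past is discarded. To our knowledge, this is the first proof that a logarithmic penalty, chosen without knowledge of the memory, counts level shifts and spectral changes together in piecewise FARIMA series.

Section 2 describes the model and the criteria. The theorems are proved in Section 3 and illustrated in Section 4. The auxiliary results are proved in Appendix A.

## 2. Setting and assumptions

Fix orders $p,q\ge0$. For $\phi\in\mathbb R^{p+q}$, let $a(z;\phi)$ be the AR polynomial divided by the MA polynomial, both with constant term 1. For $\psi=(d,\phi)$, put
$$\pi(z;\psi)=(1-z)^da(z;\phi)=\sum_{k\ge0}\pi_k(\psi)z^k,\qquad c_t(\psi)=\sum_{k<t}\pi_k(\psi).$$
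The parameter $\theta=(\psi,\sigma)$ ranges over a compact set $\Theta$ on which $|d|<1/2$, $\sigma>0$, and neither polynomial vanishes in the closed unit disc.

Let $0=\lambda_0<\dots<\lambda_{m+1}=1$ and $\tau_j=n\lambda_j+O(1)$, with $\tau_0=0$ and $\tau_{m+1}=n$. We observe
$$Y_t=\mu_j+X_{t,j},\qquad t\in I_j=(\tau_{j-1},\tau_j].$$

**Assumption 1.** The series $\{X_{t,j}\}_{t\in\mathbb Z}$ are independent, stationary and causal. They satisfy $\pi(B;\psi_j)X_{t,j}=Z_{t,j}$, where $B$ is the lag operator and the $Z_{t,j}$ are iid $N(0,\sigma_j^2)$. Also $d_j\ge0$ and $(\theta_j,\mu_j)\ne(\theta_{j+1},\mu_{j+1})$.

**Assumption 2.** Each $\theta_j$ is interior to $\Theta$. No other value of $\psi$ gives the filter $\pi(\cdot;\psi_j)$, and the first partial derivatives of $\pi(\cdot;\psi)$ at $\psi_j$ are linearly independent.

This is the usual identifiability condition for FARIMA models. We use the following standard facts [4, Section 13.2]. The spectral density of $X_{t,j}$ is of exact order $|\omega|^{-2d_j}$. Hence a sum of $k$ consecutive values has $L^2$ norm $O(k^{1/2+d_j})$. If $d_j>0$, the autocovariance at lag $h$ is asymptotic to a positive multiple of $h^{2d_j-1}$.

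Fix $\epsilon>0$ with $2\epsilon<\min_j(\lambda_j-\lambda_{j-1})$. A *model* $M$ is a partition of $(0,n]$ into segments $J$ of length at least $\epsilon n$, with parameters $(\theta_J,\mu_J)\in\Theta\times\mathbb R$. In the *known mean* case, all $\mu_j$ are zero and all $\mu_J$ are held at zero. For $t\in J=(a,b]$, we consider two residuals:
$$e_t=\sum_{s=1}^{t}\pi_{t-s}(\psi_J)(Y_s-\mu_J)\qquad\text{(observed past)},\tag{2.1}$$
$$e_t=\sum_{s=a+1}^{t}\pi_{t-s}(\psi_J)(Y_s-\mu_J)\qquad\text{(restarted)}.\tag{2.2}$$
The first is the residual of [8, Section 4.2]. With $\sigma_t=\sigma_J$ for $t\in J$, let
$$L_A(M)=-\sum_{t\in A}\Big(\log\sigma_t+\frac{e_t^2}{2\sigma_t^2}\Big).$$
The subscript is omitted when $A=(0,n]$. For a model with $k$ breaks and a fixed $\beta\in[0,1)$, define
$$\mathrm{MDL}_\beta(M)=n^\beta\Big\{\log(k+1)+(k+1)\log n+\frac\nu2\sum_J\log|J|\Big\}-L(M),$$
where $\nu$ is the number of real parameters in a segment. With (2.1) and $\beta=0$, this is the criterion of [8], up to bounded terms that play no role below. The penalty equals
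$$(k+1)\kappa_n+O(n^\beta),\qquad \kappa_n=(1+\nu/2)\,n^\beta\log n .$$

Let $\hat M$ be a minimizer, with breaks $\hat\tau_i=n\hat\lambda_i$, $1\le i\le\hat m$. It is *consistent* if $P(\hat m=m)\to1$ and $\hat\lambda_j\to\lambda_j$ in probability for each $j$.

We call piece $j$ *saturated* if, for every $u\in(\lambda_{j-1},\lambda_j)$ and $\eta>0$,
$$P\big([u-\epsilon-\eta,\,u+\epsilon+\eta]\cap\{0,\hat\lambda_1,\dots,\hat\lambda_{\hat m},1\}=\emptyset\big)\to0.\tag{2.3}$$
A saturated piece contains at least $(\lambda_j-\lambda_{j-1})/(2\epsilon)-1>0$ spurious breaks, so saturation excludes consistency.

Finally, define
$$D_j=\begin{cases}1/2&\text{if }\mu_i\neq\mu_j\text{ for some }i<j,\\ \max_{i\le j}d_i&\text{otherwise,}\end{cases}\qquad
\delta_j=\begin{cases}D_j-d_j&\text{if }d_j>0,\\0&\text{if }d_j=0,\end{cases}$$
and $\delta=\max_j\delta_j\in[0,1/2)$. The break $\tau_j$ is a *long memory level shift* if $\theta_j=\theta_{j+1}$ and $d_j>0$.

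## 3. Main results

Theorems 1 and 2 treat the observed past, with fitted and known mean respectively. Theorem 3 treats the restarted residuals, which we use only with $\beta=0$. Three propositions prepare for them.

Throughout, $c$ and $C$ are positive constants that may change from line to line. We write $U\lesssim V$ if, for some $C$ and with probability tending to one, $|U|\le V\log^Cn$ simultaneously for all values of the free indices. For example, polynomially many Gaussian variables are all $\lesssim$ their $L^2$ norms. Derivatives in $\psi$ are denoted by $\partial^\alpha$.

For $h\in\{-1,0,1,2\}$ and $k\ge1$, the $k$-th coefficient of $(1-z)^h\pi(z;\psi)$ is
$$\frac{a(1;\phi)}{\Gamma(-d-h)}\,k^{-1-d-h}+R_k,\qquad |\partial^\alpha R_k|\le Ck^{-2-d-h}\log^{|\alpha|}(k+1),\tag{3.1}$$
uniformly near $\Theta$. For $\alpha=0$ this follows, also for complex $\psi$, from Stirling's formula and the geometric decay of the coefficients of $a$. Cauchy's estimate on discs of radius $c/\log(k+1)$ gives the other cases.

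Consequently, $\sum_{t\in J}c_t^2\asymp n^{1-2d}$ for intervals $J\subset(0,n]$ of length at least $cn$. Also, for both residuals,
$$\partial^\alpha e_t\lesssim1\qquad\text{when } d\ge-1/\log n,\ |\mu|\le\log n.\tag{3.2}$$

For $t\in I_j$, write $Z_t=Z_{t,j}$, and decompose the residual (2.1) at the true parameters as
$$\partial^\alpha e_t(\psi_j,\mu_j)=z_t^\alpha+b_t^\alpha,\qquad z^\alpha_t=\partial^\alpha\pi(B;\psi_j)X_{t,j}.$$
Then $z_t^0=Z_t$, and $b_t=b_t^0$ is the error caused by the observed past. The series $z^\alpha_t$ is stationary and Gaussian, with spectral density $O((1+|\log|\omega||)^{2|\alpha|})$.

**Proposition 1.** *Let $t=\tau_{j-1}+i\in I_j$.*

*A) $\|b_t\|_2\le Ci^{\delta_j-1/2}$. If $d_j=0$, then $\|b_t\|_2$ decays geometrically in $i$.*

*B) If $\Delta_j=D_j-d_j<1/2$, then for intervals $A\subset I_j$,*
$$b_t^\alpha\lesssim i^{\Delta_j-1/2},\qquad\sum_{t\in A}z_t^\alpha\lesssim|A|^{1/2},\qquad\sum_{t\in A}z_t^\alpha b_t^{\alpha'}\lesssim n^{\Delta_j}.$$

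*C) Let $\dot b_t$ be the term $b_t^\alpha$ for $\partial^\alpha=\partial_d$. If $\delta_j>0$ and $i\ge cn$, then $\|\dot b_t+b_t\log n\|_2\le Cn^{\delta_j-1/2}$.*

Let $M^o$ be the model with the true breaks and parameters. Let $O$ be the oracle, which has $e_t=Z_t$ and the true $\sigma_t$. Define
$$\Lambda_A(M)=L_A(M)-L_A(O),$$
$$\rho_A(M,M')^2=\sum_{t\in A}\big\{(e_t(M)-e_t(M'))^2+(\sigma_t(M)-\sigma_t(M'))^2\big\}.$$
Let $\mathcal C$ be the class of models with all $|\mu_J|\le\log n$.

**Proposition 2.** *For either residual, $P(\hat M\in\mathcal C)\to1$, and the following hold.*

*A) For nonrandom $M$ and $A$, $E\exp\Lambda_A(M)=1$. If $M$ has the true $\sigma_t$, then $E|\Lambda_A(M)|\le C(1+E\rho_A(M,O)^2)$.*

*B) With probability tending to one, $\Lambda(M)\le-c\rho(M,O)^2+\log^Cn$ for all $M\in\mathcal C$.*

*C) For $M,M'\in\mathcal C$ and intervals $A$,*
$$\Lambda_A(M)-\Lambda_A(M')\lesssim\rho_A(M,M')\{1+\rho_A(M,O)+\rho_A(M',O)\}+1/n.$$

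Put $\gamma=\max(2\delta,\beta)$ for the observed past, and $\gamma=0$ for the restarted residuals. In both cases $\gamma<1$.

**Proposition 3.** *We have $\rho(\hat M,O)^2\lesssim n^\gamma$, and the following hold for the estimated segments $J$.*

*A) $|J\cap I_j|\,|\hat\theta_J-\theta_j|^2\lesssim n^\gamma$ for all $j$. In particular, $\hat\theta_J-\theta_J^*\lesssim n^{(\gamma-1)/2}$ for one of the true values $\theta_J^*$.*

*B) If $\theta_j=\theta_J^*$, then*
$$(\hat\mu_J-\mu_j)^2|J\cap I_j|\,n^{-2d_j}\lesssim n^\gamma\ \text{ under (2.1)},\qquad(\hat\mu_J-\mu_j)^2|J\cap I_j|^{1-2d_j}\lesssim1\ \text{ under (2.2)}.$$

*C) Every true break is at distance $\lesssim n^\gamma$ from an estimated break, except possibly the long memory level shifts under (2.1).*

The next lemma rests on a counting argument of the kind used by Barron and Cover [3].

**Lemma 1.** *If $\gamma=0$, then $P(\hat m=m)\to1$.*

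We also need the Carbery–Wright inequality [5]. If $V$ is a polynomial of degree at most two in a Gaussian vector and $\|V\|_2>0$, then, for an absolute constant $C$,
$$P(|V|\le x\|V\|_2)\le Cx^{1/2},\qquad x>0.\tag{3.3}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Use the observed past and fit the means.*

*i) If $2\delta_j>\beta$, then piece $j$ is saturated.*

*ii) If $2\delta\le\beta$, then $\hat M$ consistently estimates the number and locations of those breaks that are not long memory level shifts.*

*Hence $\hat M$ is consistent if and only if $2\delta\le\beta$ and there is no long memory level shift. For $\beta=0$, it is consistent if and only if $\delta=0$.*

*Proof.* i) Write $d=d_j>0$ and $D=D_j$. Let $E_n$ be the event in (2.3). We may take $\eta$ so small that $U=[u-\eta,u+\eta]\subset(\lambda_{j-1},\lambda_j)$. On $E_n$, some estimated segment $J=(a,b]$ can be split at any $s\in nU$, at a cost of at most $2\kappa_n$. By Proposition 3, its parameters satisfy $\hat\psi-\psi_j\lesssim n^{(\gamma-1)/2}$.

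Split at $s$ and refit only the mean on $(a,s]$. Since $\partial e_t/\partial\mu=-c_t$, the sum of squares falls by $(\sum c_te_t)^2/\sum c_t^2$, with both sums taken over $(a,s]$. Minimality of $\hat M$ therefore gives
$$\Big|\sum_{a<t\le s}c_t(\hat\psi)e_t(\hat\psi,\hat\mu)\Big|\le Cn^{1/2-d}\kappa_n^{1/2},\qquad s\in nU.\tag{3.4}$$
Take disjoint closed intervals $A_1,A_2$ in the interior of $U$, with $A_1$ to the left. Set
$$T=T_1-T_2,\qquad T_l(\psi)=\frac{\sum_{t\in nA_l}c_t(\psi)e_t(\psi,\mu_j)}{\sum_{t\in nA_l}c_t(\psi)^2}.$$
Replacing $\mu_j$ by $\hat\mu$ does not change $T$. So (3.4) gives, on $E_n$,
$$|T(\hat\psi)|\le Cn^{d-1/2}\kappa_n^{1/2}=o(n^{D-1/2}).\tag{3.5}$$

By Proposition 1B) and summation by parts, $\partial^\alpha T(\psi_j)\lesssim n^{D-1/2}$ for each $\alpha$. By (3.2), each derivative of $T$ is $\lesssim n$ between $\psi_j$ and $\hat\psi$. A Taylor expansion of sufficiently high fixed order now gives
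$$T(\hat\psi)=T(\psi_j)+o_p(n^{D-1/2})\qquad\text{on }E_n.$$
In view of (3.3) and (3.5), $P(E_n)\to0$ will follow if $A_1,A_2$ can be chosen so that
$$\|T(\psi_j)\|_2\ge cn^{D-1/2}.\tag{3.6}$$
Below, averages over $A_l$ are weighted by $x^{-2d}$.

*Case 1: $D=1/2$.* Put $\mu_0=\mu_j$. For $t\in I_j$, we have $Ee_t(\psi_j,\mu_j)=\sum_{i=0}^{j-1}(\mu_{i+1}-\mu_i)c_{t-\tau_i}$. By (3.1), $ET_l(\psi_j)$ converges to the average over $A_l$ of
$$g(x)=\sum_{i=0}^{j-1}(\mu_{i+1}-\mu_i)\Big(\frac{x}{x-\lambda_i}\Big)^{d}.$$
The largest $i$ with a nonzero coefficient satisfies $i\ge1$. For this $i$, the function $g$ is analytic on $(\lambda_i,\infty)$ and unbounded near $\lambda_i$. It is therefore not constant on $U$. Choosing $A_1,A_2$ with different averages gives (3.6).

*Case 2: $D=d_i$ for some $i<j$.* Let $w_s$ be the coefficient of $Y_s$ in $T(\psi_j)$. Uniformly in $s\in I_i$, (3.1) shows that $nw_s$ is, up to $o(1)$, the difference of the averages over $A_1$ and $A_2$ of
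$$-d\,x^d(x-s/n)^{-1-d}.$$
This function is strictly increasing in $x$. Hence the $w_s$, $s\in I_i$, have one sign and are of exact order $1/n$. Their Fourier transform has modulus at least $c$ for $|\omega|\le1/n$. By independence of the pieces,
$$\operatorname{Var}T(\psi_j)\ge c\int_0^{1/n}\omega^{-2D}\,d\omega,$$
which gives (3.6).

ii) If $\beta=0$, then $\delta=0$, there is no long memory level shift, and Lemma 1 and Proposition 3C) apply.

Let $\beta>0$. Form $M^*$ from $M^o$ by deleting the long memory level shifts, and give each merged segment the mean of its first piece. Let $m^*$ be its number of breaks. On $I_j$,
$$e_t(M^*)-Z_t=b_t-(\mu_J-\mu_j)c_t.$$
If $\mu_J\neq\mu_j$, then $1-2d_j=2\delta_j$. Thus Propositions 1A) and 2A) give $\Lambda(M^*)=O_p(n^{2\delta}+\log n)$. By Proposition 2B) and minimality,
$$(\hat m-m^*)\kappa_n\le\log^Cn+O_p(n^{2\delta})+O(n^\beta)=o_p(\kappa_n).$$
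So $\hat m\le m^*$ with probability tending to one. Proposition 3C) completes the proof. □

Without a mean parameter, the inherited error can be exploited only through the score for $\theta$. Write $L_A(\theta)$ when a single value of $\theta$ is used on $A$.

**Lemma 2.** *Use the observed past with known mean, and fix $j$ and $K$. There is a positive definite matrix $F_j$ such that, uniformly over intervals $A$ with $|A\setminus I_j|\le n^\gamma\log^Kn$ and over $|\theta-\theta_j|\le n^{(\gamma-1)/2}\log^Kn$,*
$$\nabla L_A(\theta_j)=O_p(n^{1/2}+n^\gamma\log^Cn),\qquad\nabla^2L_A(\theta)=-|A|F_j+o_p(n).$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Use the observed past with known mean.*

*i) If $4\delta_j-1\ge\beta$, then piece $j$ is saturated.*

*ii) If $4\delta-1<\beta$, then $\hat M$ is consistent.*

*For $\beta=0$, $\hat M$ is consistent if and only if $\delta<1/4$.*

*Proof.* By Proposition 3, each estimated segment $J$ lies in one piece $I_j$, apart from $\lesssim n^\gamma$ points. Lemma 2 applies to $J$, to its subintervals, and to $\hat\theta_J$.

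i) Take $E_n$, $U$ and $J=(a,b]$ as in the proof of Theorem 1. Split $J$ at $s\in nU$ and change $d$ on $(a,s]$ by $\pm(\kappa_n/n)^{1/2}$. The Hessian is $O(n)$, so minimality forces
$$|\partial_dL_{(a,s]}(\hat\theta)|\le C(n\kappa_n)^{1/2}.$$
Choose $A_1,A_2$ as before but of equal length, and round so that $nA_1$ and $nA_2$ contain equally many integers. Put
$$\Psi(\psi)=\sum_{t\in nA_1}e_t(\psi)^2-\sum_{t\in nA_2}e_t(\psi)^2,\qquad V=\sum_{t\in nA_1}b_t^2-\sum_{t\in nA_2}b_t^2.$$
On $E_n$, outside an event of vanishing probability,
$$|\partial_d\Psi(\hat\psi)|\le C(n\kappa_n)^{1/2}\le Cn^{2\delta_j}(\log n)^{1/2}.\tag{3.7}$$

Expand $\partial^\alpha\Psi(\psi_j)$ into products of $z$'s and $b$'s. The $zz$ terms have mean zero by stationarity. Their variance is $O(n)$, since the spectral densities are square integrable. By Proposition 1B), the $zb$ terms are $\lesssim n^{\delta_j}$ and the $bb$ terms are $\lesssim n^{2\delta_j}$. As $2\delta_j\ge1/2$, each derivative is $\lesssim n^{2\delta_j}$. A Taylor expansion as in Theorem 1, followed by Proposition 1A) and C), gives on $E_n$
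$$\partial_d\Psi(\hat\psi)=\partial_d\Psi(\psi_j)+o_p(n^{2\delta_j})=-2V\log n+O_p(n^{2\delta_j}).\tag{3.8}$$

The variable $b_t$ is a sum of independent contributions from the series with indices $i\le j$. Those with $d_i<D_j$ have variance $o(n^{2\delta_j-1})$ on $nU$, by (A.1) below. Applying (3.1) and the autocovariance asymptotics to the others gives $Eb_t^2=n^{2\delta_j-1}\{v(t/n)+o(1)\}$ uniformly on $nU$, where
$$v(x)=\sum_{i<j:\,d_i=D_j}C_i\iint_{[\lambda_{i-1},\lambda_i]^2}\frac{|y-y'|^{2D_j-1}\,dy\,dy'}{\{(x-y)(x-y')\}^{1+d_j}},\qquad C_i>0.$$
Since $v$ is strictly decreasing, $\|V\|_2\ge EV\ge cn^{2\delta_j}$. But (3.7) and (3.8) give $V=o_p(n^{2\delta_j})$ on $E_n$. By (3.3), $P(E_n)\to0$.

ii) By Lemma 2, with probability tending to one,
$$L_J(\hat\theta_J)-L_J(\theta_j)\le\frac Cn|\nabla L_J(\theta_j)|^2=O_p(1+n^{2\gamma-1}\log^Cn).$$
This is $o_p(\kappa_n)$, because $2\gamma-1=\max(4\delta-1,2\beta-1)<\beta$. Now keep only the $m$ estimated breaks nearest the true ones, and use the true parameters. This loses $o_p(\kappa_n)$ in likelihood and saves $(\hat m-m)\kappa_n+O(n^\beta)$ in penalty. Hence $P(\hat m=m)\to1$, and Proposition 3C) gives the locations. □

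**Theorem 3.** *Let Assumptions 1 and 2 hold. Use the restarted residuals and $\beta=0$, with fitted or known mean. Then, whatever the value of $\delta$, $P(\hat m=m)\to1$ and*
$$\hat\tau_j-\tau_j\lesssim1,\qquad\hat\theta_j-\theta_j\lesssim n^{-1/2},\qquad\hat\mu_j-\mu_j\lesssim n^{d_j-1/2}.$$

*Proof.* Here $\gamma=0$, so Lemma 1 gives the number of breaks. Proposition 3C), which has no exception under (2.2), gives their locations. Parts A) and B) of that proposition give the other two bounds. □

**Remark 1.** At the true parameters, the observed and oracle log-likelihoods differ by $O_p(n^{2\delta}+\log n)$. The threshold $1/4$ therefore matches the error $o(n^{1/2})$ that Assumption 1(2) of [8] requires uniformly over $\Theta$. Theorem 1 shows that a much smaller error can destroy consistency when means are fitted. This does not contradict [8]. For $d>0$ we have $\pi(1;\psi)=0$, so the conditional density given the infinite past does not identify $\mu$, and their Assumption 5 fails.

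**Remark 2.** Our results concern convergence in probability, Gaussian noise and fixed orders. We do not treat antipersistent pieces, although the fitted $d$ may be negative.

## 4. Applications

### 4.1. A level shift in long memory noise

Let $m=1$, $\theta_1=\theta_2$ with $d>0$, and $\mu_1\ne\mu_2$. Then $\delta=1/2-d$. With the observed past, the second piece is saturated if $\beta<1-2d$, while $P(\hat m=0)\to1$ if $\beta\ge1-2d$. So no $\beta$ gives a consistent segmentation. The restarted criterion finds exactly one break and locates it to within a power of $\log n$.

### 4.2. A change of memory

Let $m=1$, $\mu_1=\mu_2=0$, $d_1>d_2>0$ and $\beta=0$. Stationary Gaussian series are reversible, so the theorems also apply to the reversed record. They give the following.

| Criterion | Means fitted | Mean known |
|---|---|---|
| Observed past, read forward | inconsistent | consistent iff $d_1-d_2<1/4$ |
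| Observed past, read backward | consistent | consistent |
| Restarted | consistent | consistent |

Reversal is not a general remedy. For three pieces with memories $0.1$, $0.4$, $0.1$, the observed past fails in both directions, even with known mean.

### 4.3. ARMA pieces

If every $d_j$ is zero, then $\delta=0$ whatever the means. Both criteria with $\beta=0$ are then consistent, and all estimated memory parameters tend to zero. Level shifts are known to imitate long memory [9], but MDL tells the two apart even when the fitted family offers both explanations.

## Appendix A: Proofs of propositions and lemmas

*Proof of Proposition 1.* Suppose that $\|W_0+\dots+W_{k-1}\|_2\le Ck^{1/2+D}$ for all $k$, where $0\le D<d+1/2$. Summation by parts and (3.1) with $h=1$ give
$$\Big\|\sum_{k\ge0}\partial^\alpha\pi_{i+k}W_k\Big\|_2\le C\sum_{k\ge1}\frac{k^{1/2+D}\log^{|\alpha|}(i+k)}{(i+k)^{2+d}}\le Ci^{D-d-1/2}\log^{|\alpha|}(i+1).\tag{A.1}$$
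By (3.1) with $h=2$, the first difference of the series in $i$ satisfies the same bound with an extra factor $1/i$.

The variable $b_t^\alpha$ has this form with $D=D_j$ and
$$W_k=(Y_s-\mu_j)1_{\{s\ge1\}}-X_{s,j},\qquad s=\tau_{j-1}-k.$$
This proves A) for $d_j>0$, and the first bound in B). If $d_j=0$, then $\pi_k(\psi_j)$ decays geometrically, which completes A).

The second bound in B) follows from the spectral density of $z^\alpha$. For the third, it suffices to treat initial subintervals of $I_j$. Sum by parts. The boundary term is $\lesssim n^{\Delta_j}$, and the remaining sum is $\lesssim\sum_{i\le n}i^{\Delta_j-3/2}i^{1/2}\lesssim n^{\Delta_j}$.

For C), (3.1) shows that the weights $\partial_d\pi_k+\pi_k\log n$ have first differences $O\{k^{-2-d}(1+|\log(k/n)|)\}$ for $k\ge cn$. Repeat (A.1) with these weights. □

*Proof of Proposition 2.* For (2.1), the fitted mean on $J$ is $\sum_Jc_te_t(\psi,0)/\sum_Jc_t^2$. We have
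$$\Big|\sum_{t\le u}e_t(\psi,0)\Big|=\Big|\sum_{s\le u}c_{u-s+1}Y_s\Big|\le Cu^{1-d}\max_s|Y_s|.$$
Summation by parts bounds the numerator of the fitted mean by $Cn^{1-2d}\max|Y_s|$. Hence $|\hat\mu_J|\le C\max|Y_s|=O_p(\sqrt{\log n})$. For (2.2), shift time to the start of $J$. Thus $P(\hat M\in\mathcal C)\to1$.

Let $\mathcal F_t$ be generated by $Z_1,\dots,Z_t$ and all the unobserved pasts $\{Z_{s,j}:s\le\tau_{j-1}\}$. Since $\pi_0=1$, the variable $r_t=e_t(M)-Z_t$ is $\mathcal F_{t-1}$-measurable for nonrandom $M$. So $\exp\Lambda_A(M)$ is a product of conditional likelihood ratios and has mean one. If $M$ has the true $\sigma_t$, then $\Lambda_A=-\sum_A(2Z_tr_t+r_t^2)/(2\sigma_t^2)$, and the $Z_tr_t$ are martingale differences. This proves A).

For $t\in I_j$, the $t$-th term of $\Lambda$ is
$$-\Big\{k_j(\sigma_t)+\frac{r_t^2}{2\sigma_t^2}\Big\}-\frac12(Z_t^2-\sigma_j^2)(\sigma_t^{-2}-\sigma_j^{-2})-\frac{Z_tr_t}{\sigma_t^2},\tag{A.2}$$
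where $k_j(\sigma)=\log(\sigma/\sigma_j)+(\sigma_j^2/\sigma^2-1)/2$. On $\Theta$, we have $k_j(\sigma)\asymp(\sigma-\sigma_j)^2$ and $|k_j'(\sigma)|\le C|\sigma-\sigma_j|$. The sum of the terms in braces is therefore of exact order $\rho(M,O)^2$, and its increments satisfy the bound in C).

For the second term, $\sum_A(Z_t^2-\sigma_j^2)\lesssim|A|^{1/2}$ over intervals $A\subset I_j$, and $\sigma_t$ has boundedly many jumps. So its sum is $\lesssim\rho_A(M,O)$, and its increments are $\lesssim\rho_A(M,M')$.

For the last term, let $u_t$ be $r_t/\sigma_t^2$ or a difference of two such expressions, restricted to $A$. Let $|u|$ be its Euclidean norm. For nonrandom models and $x>0$, the Gaussian exponential supermartingale gives
$$P\Big(\Big|\sum Z_tu_t\Big|>Cx|u|^2+x^{-1}\log^2n\Big)\le2e^{-\log^2n}.$$
Take a union bound over $x=2^i$ with $|i|\le\log^2n$, over all intervals and partitions, and over a parameter grid of mesh $n^{-C'}$. There are polynomially many choices. When all $|Y_t|$ and $|Z_t|$ are at most $\log n$, the vector $u$ is bounded and Lipschitz in the parameters, with constants polynomial in $n$. Taking $C'$ large and optimizing in $x$ gives
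$$\sum Z_tu_t\lesssim|u|+1/n$$
throughout $\mathcal C$. In the two cases, $|u|$ is at most $C\rho_A(M,O)$ and $C\rho_A(M,M')(1+\rho_A(M',O))$ respectively. Substitution in (A.2) proves B) and C). □

*Proof of Proposition 3.* By Proposition 1A), or by (A.1) with $D=d_j$ for the restarted residuals, $E\rho(M^o,O)^2\le Cn^\gamma\log n$. Minimality gives $\Lambda(\hat M)\ge\Lambda(M^o)-C\kappa_n$. So Proposition 2 yields $\rho(\hat M,O)^2\lesssim n^\gamma$.

A) Differencing removes the effect of the past. Put $w_t(\psi)=(1-B)\pi(B;\psi)X_{t,j}$, so that $w_t(\psi_j)=Z_{t,j}-Z_{t-1,j}$. The coefficients of this filter are $O(k^{-2-d})$, and its first $i$ coefficients sum to $\pi_{i-1}$. With probability tending to one, $|X_{s,j}|\le\log(n+|s|)$ for all $s$. Hence, at the $i$-th point $t$ of $J\cap I_j$, with $i\ge2$,
$$e_t-e_{t-1}-w_t(\hat\psi_J)\lesssim i^{-1-\hat d_J}.$$
The right side is square summable uniformly on $\Theta$. Let $A$ be $J\cap I_j$ without its first point, and put $Q_A(\psi)=\sum_A\{w_t(\psi)-w_t(\psi_j)\}^2$. It follows that
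$$Q_A(\hat\psi_J)\lesssim\rho(\hat M,O)^2+1\lesssim n^\gamma.$$

For nonrandom $A$ and $\psi$, Assumption 2 and compactness give $EQ_A(\psi)\ge c|A||\psi-\psi_j|^2$. The spectral densities of the $w_t(\psi)$ are uniformly bounded. So $Q_A(\psi)$ is distributed as $\sum a_i\xi_i^2$, with $0\le a_i\le C$ and independent standard normal $\xi_i$. Therefore
$$Ee^{-Q_A}=\prod(1+2a_i)^{-1/2}\le e^{-cEQ_A},\qquad P(Q_A\le cEQ_A-\log^2n)\le e^{-\log^2n}.$$
Since $\partial w_t\lesssim1$, a union bound over intervals and a polynomial grid gives $Q_A(\psi)\ge c|A||\psi-\psi_j|^2-\log^Cn$ for all $A$ and $\psi$. This proves the bound for $\hat\psi_J$. The bound for $\hat\sigma_J$ is contained in that for $\rho$. Finally, $J$ meets some piece in at least $cn$ points, which defines $\theta_J^*$.

B) By A) and (3.2), replacing $\hat\psi_J$ by $\psi_J^*$ preserves the bound
$$\sum_{t\in J}\{e_t(\psi_J^*,\hat\mu_J)-Z_t\}^2\lesssim n^\gamma.\tag{A.3}$$
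Under (2.1), the expression in braces equals $b_t-(\hat\mu_J-\mu_j)c_t$ on $J\cap I_j$. We have $\sum b_t^2\lesssim n^\gamma$, and $c_t^2\ge cn^{-2d_j}$ for all but boundedly many $t$. The first claim follows.

Under (2.2), let $J^*$ be the part of $J$ in pieces with parameter $\theta_J^*$. By A), it is an interval and $|J\setminus J^*|\lesssim1$. For $t\in J^*$, put
$$v_t=\sum_{s\in J^*,\,s\le t}\pi_{t-s}(\psi_J^*)(EY_s-\hat\mu_J).$$
The expression in braces in (A.3) differs from $v_t$ by two terms. The first comes from the points of $J$ before $J^*$, and has Euclidean norm $\lesssim1$. The second is $\sum_{s\in J^*,s\le t}\pi_{t-s}(Y_s-EY_s)-Z_t$. All pieces in $J^*$ have the same memory, so by (A.1) this is $\lesssim i^{-1/2}$ at the $i$-th point of $J^*\cap I_j$. Hence $|v|\lesssim1$.

Let $\chi_k$ be the coefficients of $1/\pi(z;\psi_J^*)$. Then $EY_t-\hat\mu_J=\sum_{s\in J^*,s\le t}\chi_{t-s}v_s$. Sum this over the $h$ points of $J\cap I_j$. The resulting coefficients of the $v_s$ have Euclidean norm at most $\sigma_j^{-1}\|X_{1,j}+\dots+X_{h,j}\|_2\le Ch^{1/2+d_j}$. By the Cauchy–Schwarz inequality, $h|\mu_j-\hat\mu_J|\lesssim h^{1/2+d_j}$, which is the second claim.

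C) Suppose that $J$ contains at least $h$ points of each of $I_j$ and $I_{j+1}$. If $\theta_j$ or $\theta_{j+1}$ differs from $\theta_J^*$, then A) gives $h\lesssim n^\gamma$. Otherwise $\mu_j\neq\mu_{j+1}$, and B) gives the same bound, under (2.2) always and under (2.1) when $d_j=0$. □

*Proof of Lemma 1.* Under (2.1), $\gamma=0$ excludes long memory level shifts. So by Proposition 3 there is a constant $C_0$ such that the following hold with probability tending to one. Each true break is within $\log^{C_0}n$ of an estimated break. Each estimated segment $J$ thus lies almost entirely in one piece $j$, and
$$|\hat\theta_J-\theta_j|\le n^{-1/2}\log^{C_0}n,\qquad|\hat\mu_J-\mu_j|\le n^{d_j-1/2}\log^{C_0}n.\tag{A.4}$$

Move the parameters within these sets by at most $hn^{-1/2}$ and $hn^{d_j-1/2}$ respectively, keeping the partition fixed. On the sets (A.4) we have (3.2) and $|c_t|\le Ct^{-d_j}$. So the distance between the old and new models satisfies
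$$\rho_A\lesssim h\,(|A|/n)^{1/2-\bar d},\qquad\bar d=\max_jd_j<1/2.\tag{A.5}$$

Write $\hat m=m+k$, where $0\le k\le1/\epsilon$. Let $M'$ have the $m$ estimated breaks nearest the true ones, and the true parameters. For a large constant $K$, let $N$ be the set of times within $n\log^{-K}n$ of $\{\tau_0,\dots,\tau_m\}$, and let $G$ be its complement. Both are nonrandom unions of boundedly many intervals. We make three comparisons.

*The two models on $N$.* By (A.5), replacing the parameters of $\hat M$ by the true ones moves it by $\rho_N\lesssim(\log n)^{-K(1/2-\bar d)}$.

Under (2.2), the segments of $\hat M$ and $M'$ containing $t\in N$ may also start at different points $a>a'$. In that case $a$ is a discarded break, so $t-a\ge\epsilon n/2$. The further change in $e_t$ is $\sum_{a'<s\le a}\pi_{t-s}(\psi_j)(Y_s-\mu_j)$. Its part in $I_j$ is $\lesssim n^{-1/2}$ by (A.1), and the rest is $\lesssim1/n$. This contributes $\rho_N\lesssim(\log n)^{-K/2}$.

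The logarithmic factors hidden in these bounds do not depend on $K$. Since $\rho(\hat M,O)\lesssim1$, Proposition 2C) gives, for large $K$,
$$\Lambda_N(\hat M)-\Lambda_N(M')=o_p(1).\tag{A.6}$$

*The model $M'$ on $G$.* Under (2.1), it agrees with $M^o$ there. Under (2.2), their starting points differ by at most $\log^{C_0}n$, so their residuals on $G$ differ by $\lesssim1/n$. In both cases $\Lambda_G(M')=\Lambda_G(M^o)+o_p(1)$. At the $i$-th point of a piece, $\|e_t(M^o)-Z_t\|_2^2\le C/i$. Hence $E\rho_G(M^o,O)^2=O(\log\log n)$, and Proposition 2A) gives
$$\Lambda_G(M')=O_p(\log\log n).\tag{A.7}$$

*The model $\hat M$ on $G$.* Round its parameters in the sets (A.4) to grids of mesh $n^{-1/2}\log^{-K}n$ and $n^{d_j-1/2}\log^{-K}n$. By (A.5) and Proposition 2C), this changes $\Lambda_G$ by $o_p(1)$ for large $K$. For each $k$, the rounded model belongs to a nonrandom list of at most $n^k\log^Cn$ models, because only the $k$ extra breaks are free. Proposition 2A) and Markov's inequality give
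$$\Lambda_G(\hat M)\le k\log n+O_p(\log\log n).\tag{A.8}$$

By (A.6)–(A.8), $L(\hat M)-L(M')\le k\log n+O_p(\log\log n)$. The penalty of $\hat M$ exceeds that of $M'$ by $k(1+\nu/2)\log n+O(1)$. Hence $P(k\ge1)\to0$. □

*Proof of Lemma 2.* By (3.2), each summand of $L_A$ has derivatives $\lesssim1$ up to order three in the stated neighbourhood of $\theta_j$. So the points outside $I_j$ contribute $\lesssim n^\gamma$, and replacing $\theta$ by $\theta_j$ changes the Hessian by $o_p(n)$. It remains to consider $A\subset I_j$ and $\theta=\theta_j$.

Expand the score and the Hessian into products of $z$'s and $b$'s. Since all means are zero, $\Delta_j<1/2$. By Proposition 1, the $zb$ terms are $o_p(n^{1/2})$, and the $bb$ terms of the Hessian are $\lesssim n^{2\Delta_j}$, hence $o_p(n)$. Each $bb$ term of the score contains the undifferentiated factor $b_t$. These terms are therefore $\lesssim n^{2\delta_j}\le n^\gamma$, also when $d_j=0$.

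What remains of the score is a sum of stationary square integrable martingale differences. By Doob's inequality, it is $O_p(n^{1/2})$ uniformly in $A$. By the ergodic theorem, what remains of the Hessian is $-|A|F_j+o_p(n)$ uniformly in $A$, where
$$F_j=\sigma_j^{-2}\begin{pmatrix}(Ez_t^\alpha z_t^{\alpha'})_{|\alpha|=|\alpha'|=1}&0\\0&2\end{pmatrix}.$$
This matrix is positive definite by Assumption 2. □
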